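\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ov}{ov}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}

\title{Approximating Feature Sparse PCA within $d^{1/4+\varepsilon}$\\ for Any Number of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature sparse PCA (FSPCA) asks for $m$ orthonormal directions that share a support of $k$ out of $d$ features and explain the most variance. Tian, Nie and Li proved an approximation guarantee that is informative only when the spectrum of the covariance decays. We remove this restriction. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm attains an $\Omega(d^{-1/4-\varepsilon})$ fraction of the optimum for every covariance, every $k$ and every $m$. The exponent of its running time does not depend on $k$ or $m$. The best published worst-case ratios that we know are $d^{-2/5}$ for general $m$ and $d^{-1/3}$ for $m=1$. Under the bipartite planted clique conjecture, the exponent $1/4$ cannot be lowered.
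\end{abstract}

\section{Introduction}

Let $A\in\R^{d\times d}$ be the covariance matrix of $d$ features. When $d$ is large, an $m$-dimensional principal subspace is easier to estimate and to interpret if it involves only $k$ of the features \cite{VL}. Finding the best such subspace is the FSPCA problem, also called row-sparse PCA or sparse PCA with global support.

Tian, Nie and Li \cite{TNL} select the $k$ largest diagonal entries of $A_m$, the best rank-$m$ approximation of $A$. They prove that this attains a $1-\delta(A)$ fraction of the optimum, where
\begin{equation}\label{eq:delta}
\delta(A)=\min\Big\{\frac{d}{k\Tr A_m},\ \frac{d}{m\Tr A}\Big\}\sum_{i=m+1}^{\min\{2m,d\}}\lambda_i(A).
\end{equation}
In particular their method is exact when $\rank A\le m$. Three limitations remain.
(1) The bound says nothing unless the spectrum decays. For example, $\delta(A)\ge1$ whenever $\lambda_{2m}(A)=\lambda_1(A)$.
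(2) The published guarantees that hold for all covariances give only $d^{-2/5}$ in the worst case.
(3) Progress on one component does not transfer to many. Using a one-component solution loses a factor $m$, and components computed one after another have different supports. With this loss, even the ratio $d^{-1/4}$ for $m=1$ would not improve on $d^{-2/5}$.

\paragraph{Contributions.}
\begin{enumerate}
\item We give a polynomial-time algorithm with ratio $\max\{1-\delta(A),\,d^{-1/4-\varepsilon}/24\}$ for all $A$, $k$ and $m$ (Theorem~\ref{thm:main}). The second term has no dependence on the spectrum or on the number of components.
\item We show that polynomially many tests certify an upper bound on the optimum (Theorem~\ref{thm:cert}). The tests allow a single direction to explain $m$ times its share of the variance, and the proof recovers this factor in full.
\end{enumerate}
A routine reduction (Proposition~\ref{prop:hard}) then shows that, conjecturally, $1/4$ is the exact approximation exponent of FSPCA.

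\paragraph{Notations.}
We write $[d]=\{1,\dots,d\}$, and $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for eigenvalues. Projectors are orthogonal, and $M^\dagger$ is the pseudoinverse. Every index of a tensor ranges over $[d]$. The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $\|\cdot\|_\op$ is the operator norm. For a tensor $\psi$ and a vector $a$, $\psi(a)$ is the contraction of the first index with $a$, and $\psi(a,b)$ that of the first two indices. The matrix $\sigma_\psi\succeq0$ is defined by $a^\top\sigma_\psi a=\|\psi(a)\|^2$; its trace is $\|\psi\|^2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

\section{Prior Work}

\paragraph{Sparse Principal Components.}
For $m=1$, guarantees under spectral decay appear in \cite{PDK}. Chan, Papailiopoulos and Rubinstein \cite{CPR} obtain the ratio $d^{-1/3}$ for all covariances. They ask whether it can be improved, as happened for Densest $k$-Subgraph, whose exponent went from about $1/3$ \cite{FKP} to $1/4+\varepsilon$ \cite{BCCFV}.

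\paragraph{Sparse Principal Subspace.}
The closest results are \cite{TNL}, whose proof also gives the ratio $k/d$, and those of Li and Xie \cite{LX}, whose polynomial-time ratios are $m/k$, $1/\sqrt{mk}$ and $k/(md)$. The best of these is $d^{-2/5}$ when $m=d^{1/5}$ and $k=d^{3/5}$. The problem is solvable exactly in fixed rank \cite{DP}, which leads to additive approximations in time exponential in $m$ \cite{BMPVW}. Dey, Molinaro and Wang \cite{DMW} obtain upper bounds from convex integer programs.

\paragraph{Related Techniques.}
Testing a short list of directions built from the data is the approach of \cite{CPR}. Hopkins and Tiegel \cite{HT} use it for the $2\to q$ norm, with contractions of moment tensors. Guessing a few indices and passing to a denser subset comes from \cite{FKP,BCCFV}. Centered moment tensors and tensor networks have been used on random inputs \cite{HSSS,MW,DHPT}; our inputs are arbitrary. We also borrow the decomposition of a vector into sorted blocks \cite{CRT} and the idea of a completely bounded norm \cite{Pau}.

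\section{Problem Setup}

Given a nonzero $A\succeq0$ and integers $1\le m\le k\le d$, the problem is
\begin{equation}\label{eq:fspca}
\OPT=\max\big\{\Tr(W^\top AW):\ W\in\R^{d\times m},\ W^\top W=I,\ W\text{ has at most $k$ nonzero rows}\big\}.
\end{equation}
Write $A_{ij}=\langle u_i,u_j\rangle$ with $u_1,\dots,u_d\in\R^d$. For $T\subseteq[d]$ put
\[
M_T=\sum_{i\in T}u_iu_i^\top,\qquad \Phi(T)=\sum_{j\le m}\lambda_j(M_T)=\max_{\rank P\le m}\Tr(PM_T),
\]
where $P$ ranges over projectors. The matrices $M_T$ and $A_{T,T}$ have the same nonzero eigenvalues, so $\OPT=\max_{|T|\le k}\Phi(T)$. The function $\Phi$ is monotone and subadditive. From $T$ we obtain a feasible $W$ of value at least $\Phi(T)$ by enlarging $T$ to size $k$ and taking the $m$ leading eigenvectors of $A_{T,T}$.

As in \cite{TNL}, we count arithmetic operations and treat symmetric eigendecomposition as an exact polynomial-time primitive. Ties in sorting and in the choice of eigenbases are broken by a fixed rule.

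\section{Optimization Strategy}

\subsection{Candidate Subspaces}

\begin{definition}[Program]\label{def:prog}
A \emph{program of length $\ell$} is a sequence of at most $\ell$ tensors of order at most $\ell$, the last of which is its output. Each tensor is one of the following:
\begin{enumerate}
\item the matrix $(u_1,\dots,u_d)$, a coordinate vector $e_i$, the tensor $\sum_ie_i^{\otimes3}$, or a scalar $\pm2^j$ with $j\in\mathbb Z$, $|j|\le d$;
\item a sum or tensor product of two earlier tensors, or an earlier tensor with its indices permuted or with two indices contracted;
\item the indicator of the $j$ largest entries of an earlier vector;
\item the $j$th unit eigenvector of an earlier symmetric matrix, or the projector onto its $j$ leading eigenvectors;
\item an earlier tensor, symmetric in its first two indices, with each matrix slice in those indices replaced by the projector onto its positive eigenspace.
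\end{enumerate}
\end{definition}

The tensor $\sum_ie_i^{\otimes 3}$ copies an index. Hence a program can form entrywise products, and can apply one multilinear formula to all slices of a tensor at once. We identify sets with their indicators.

\subsection{PACK: Collecting Profitable Pairs}

Fix $\varepsilon\in(0,1)$ and put $\alpha=d^{1/4+\varepsilon}$. Let $\ell$ and $d_0$ be the constants of Theorem~\ref{thm:cert}.

\begin{definition}[Profitable pair]
Let $P$ be a projector with $1\le\rank P\le m$ that is output by a program of length $\ell$, and let $|T|\le k$. The pair $(P,T)$ is \emph{profitable} if
\[
\Tr(PM_T)>\rank P+m|T|/k .
\]
\end{definition}

The right side charges for the dimensions and for the features that the pair uses. Algorithm~\ref{alg} collects such pairs until the charges reach $m$.

\begin{algorithm}[H]
\caption{\textsc{Pack}$(A,m,k,\varepsilon)$}\label{alg}
\begin{algorithmic}[1]
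\State If $d<d_0$, solve Problem \eqref{eq:fspca} by enumeration and stop.
\State $\mathcal C\gets\{\text{the set of indices of the $k$ largest diagonal entries of }A_m\}$
\For{$\nu=2^j\max_iA_{ii}$, $j=0,\dots,\lfloor\log_2k\rfloor$}
\State Compute $u_1,\dots,u_d$ with Gram matrix $(6\alpha m/\nu)A$; $R\gets\emptyset$; $c\gets0$
\While{$c<m$ and the current vectors have a profitable pair $(P,T)$}
\State Add $R$ and $T$ to $\mathcal C$
\State $R\gets R\cup T$; $c\gets c+\rank P+m|T|/k$; $u_i\gets0$ for all $i\in T$
\EndWhile
\State If $c<m$, add $R$ to $\mathcal C$
\EndFor
\State \Return the solution $W$ obtained from the best set in $\mathcal C$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Justification}

\subsection{Approximation Guarantee}

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$. For all nonzero $A\succeq0$ and $1\le m\le k\le d$, Algorithm~\ref{alg} runs in time $d^{O_\varepsilon(1)}$ and returns a feasible $W$ with
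\[
\frac{\Tr(W^\top AW)}{\OPT}\ \ge\ \max\Big\{1-\delta(A),\ \frac1{24\,d^{1/4+\varepsilon}}\Big\}.
\]
\end{theorem}

Appendix~\ref{app:main} derives this from the following certificate, which is proved in Appendix~\ref{app:cert}.

\begin{theorem}\label{thm:cert}
For each $\varepsilon\in(0,1)$ there are integers $\ell$ and $d_0$ with the following property. If $d\ge d_0$, $1\le m\le k\le d$, and $u_1,\dots,u_d$ have no profitable pair, then $\OPT<5m\,d^{1/4+\varepsilon}$.
\end{theorem}

\subsection{Optimality of the Exponent}

The bipartite planted clique conjecture \cite[Conjecture 2.3]{BB} concerns a uniformly random bipartite graph whose sides $n_1,n_2$ are polynomially related. It states that no polynomial-time test detects a randomly planted $k_1\times k_2$ biclique when $k_1=o(\sqrt{n_1})$ and $k_2=o(\sqrt{n_2})$. The next statement is a simple reduction in the style of \cite{BR}, proved in Appendix~\ref{app:hard} for completeness.

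\begin{proposition}\label{prop:hard}
Under this conjecture, for fixed $\varepsilon\in(0,1/4)$, no polynomial-time algorithm for Problem \eqref{eq:fspca} has ratio $d^{-1/4+\varepsilon}$. This holds for every prescribed $m\le d^{\varepsilon/2}$.
\end{proposition}

\subsection{Computational Complexity}\label{sec:time}

There are $d^{O_\varepsilon(1)}$ programs of length $\ell$, and each is evaluated in time $d^{O_\varepsilon(1)}$. For a given $P$, the best $T$ of each size is found by sorting the numbers $\|Pu_i\|^2$. Each pass of the inner loop raises $c$ by at least one, so there are at most $m$ passes for each $\nu$. The total time is $d^{O_\varepsilon(1)}$, uniformly in $k$ and $m$.

\section{Discussion}

\subsection{Why the Number of Components Does Not Matter}

Suppose that no pair is profitable and yet the optimum is large. A near-optimal subspace gives a matrix $Y$, unknown to the algorithm, that correlates weakly with everything a program can compute. On the other hand, contracting a centered fourth-moment tensor with $Y$ gives a matrix with a large eigenvalue. A power method on tensor networks then builds tensors that correlate better and better with powers of its eigenvector, until the Cauchy--Schwarz inequality is violated.

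When $m$ is large, one direction may have variance about $m$ on $k$ features without being profitable. This threatens the argument in two places.

First, the part of the moment tensor removed by centering can be $\sqrt m$ times larger. We compensate through a dichotomy (Lemma~\ref{lem:set}). Either computable directions have variance $O(\sqrt m)$ on the unknown support, or a computable set of about $d/m$ features contains $k/\sqrt m$ points of that support. The two cases lead to the same threshold $d^{1/4}$.

Second, the maps in the power method can have about $m$ large singular directions. We split these off and show that their total contribution is affordable (Lemma~\ref{lem:step}).

\subsection{Limitations}

The constant $\ell$ grows extremely fast as $\varepsilon$ decreases. The result is therefore about computational complexity, and we report no experiments. Proposition~\ref{prop:hard} shows optimality for the problem as a whole and for $m=d^{o(1)}$, but not for each larger $m$. Indeed, for $m>\sqrt d$ the elementary ratio $\max\{m/k,k/d\}\ge\sqrt{m/d}$ is better.

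\section{Conclusion}

FSPCA can be approximated within $O(d^{1/4+\varepsilon})$ in polynomial time, with no assumption on the covariance or on the number of components, and the exponent is conjecturally optimal. It remains open to find a practical algorithm with this guarantee, and to determine the best exponent when $m$ is a given power of $d$.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The running time was bounded in Section~\ref{sec:time}. Assume $d\ge d_0$. All sets in $\mathcal C$ have size at most $k$, because $c<m$ implies $|R|<k$. The first set gives the ratio $1-\delta(A)$, by the theorem of \cite{TNL} recalled at \eqref{eq:delta}.

Since $\max_iA_{ii}\le\OPT\le k\max_iA_{ii}$, some $\nu$ satisfies $\nu\le\OPT<2\nu$. Let $\Phi$ refer to the scaled vectors at the start of this iteration, whose optimum lies in $[6\alpha m,12\alpha m)$. It suffices to find a set in $\mathcal C$ with $\Phi\ge m/2$.

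If the inner loop ends with $c<m$, the remaining vectors have optimum below $5\alpha m$ by Theorem~\ref{thm:cert}. Subadditivity and monotonicity give $\Phi(R)\ge\alpha m\ge m$.

Otherwise let $(P,T)$ be the last pair, and let $R'$ and $c'<m$ be the values of $R$ and $c$ just before it. The earlier projectors have total rank below $m$, and the projector onto the sum of their ranges dominates each of them. Each vector contributes to at most one pair, since it is then set to zero. Hence $\Phi(R')\ge c'$. Also $\Phi(T)\ge c-c'$. As $c\ge m$, one of $R',T\in\mathcal C$ has value at least $m/2$. \qed

\section{Proof of Theorem~\ref{thm:cert}}\label{app:cert}

Assume that there is no profitable pair and that $\OPT\ge5\alpha m$. We derive a contradiction for $d$ large in terms of $\varepsilon$. Put
\[
\gamma=\alpha^2/\sqrt d=d^{2\varepsilon}.
\]
An object is \emph{explicit} if it is output by a program whose length is bounded in terms of $\varepsilon$ alone. The indices and ranks used by that program may depend on the optimal solution, since all programs are tested. Each object below is built in a bounded number of steps, and $\ell$ is the largest program length that occurs.

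\subsection{Basic Bounds}

\begin{lemma}\label{lem:basic}
Let $\sigma\succeq0$ be explicit.
\begin{enumerate}
\item[(a)] $\Tr(\sigma M_T)\le(1+m|T|/k)\Tr\sigma$ for all $|T|\le k$. Also $\|u_i\|^2\le2$ for all $i$.
\item[(b)] $\Tr(\sigma M_T)\le2\Tr\sigma+m\|\sigma\|_\op$ for all $|T|\le k$.
\item[(c)] $\Phi(T)\le2m\lceil|T|/k\rceil$ for every explicit set $T$.
\item[(d)] The numbers $u_i^\top\sigma u_i$ that exceed $(2m/k)\Tr\sigma$ sum to at most $2\Tr\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply the hypothesis to each eigenvector of $\sigma$. Then take $\sigma=u_iu_i^\top$ and $T=\{i\}$.

For (b), let $P_j$ project onto the $j$ leading eigenvectors of $\sigma$. It is a sum of $\lceil j/m\rceil$ explicit projectors of rank at most $m$, so $\Tr(P_jM_T)\le j+m\lceil j/m\rceil\le2j+m$. Now use $\sigma=\sum_j(\lambda_j(\sigma)-\lambda_{j+1}(\sigma))P_j$, with $\lambda_{d+1}=0$.

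For (c), take the leading rank-$m$ projector of $M_T$ and split $T$ into sets of size at most $k$.

For (d), normalize $\Tr\sigma=1$. If there were $k$ such numbers, their sum would exceed $2m$, contradicting (a). So there are $j<k$ of them, and their sum $s$ satisfies $s\le1+mj/k\le1+s/2$.
\end{proof}

Let $P$ be the leading rank-$m$ projector of $M_{[d]}$, and replace each $u_i$ by $(I-P)u_i$. On any $k$ features, this subtracts from the Gram matrix a positive semidefinite matrix of trace at most $2m$. The conclusions of Lemma~\ref{lem:basic} persist: use $(I-P)\sigma(I-P)$ in (a), (b) and (d), and note that $\Phi$ only decreases. By (c) for the old vectors, we now have
\begin{equation}\label{eq:spec}
M_{[d]}\preceq(4d/k)I,\qquad \OPT\ge3\alpha m .
\end{equation}
From here on we use only Lemma~\ref{lem:basic} and \eqref{eq:spec}.

We will repeatedly use the following \emph{block decomposition} of an explicit vector $w\in\R^d_{\ge0}$, with threshold $b$ and block size $s$. Set aside the entries above $b$. Sort the others in decreasing order and cut them into consecutive blocks $T_1,T_2,\dots$ of size $s$, the last possibly smaller. The blocks are explicit. The largest entry $a_{l+1}$ of $T_{l+1}$ is at most the average over $T_l$, so
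\begin{equation}\label{eq:block}
\sum_la_l\le b+\frac1s\sum_iw_i .
\end{equation}

\subsection{The Hidden Subspace and a Working Set}

Choose a set $|S|\le k$ and a projector $\Pi$ of rank at most $m$ that maximize
\[
\Tr(\Pi M_S)-\alpha\rank\Pi-\alpha m|S|/k .
\]
The maximum is at least $\alpha m$. We may take $\Pi$ to project onto eigenvectors of $M_S$ with eigenvalues at least $\alpha$. Put $Y=\Pi/m$ and $h(T)=\Tr(YM_{S\cap T})$. Deleting a point of $S$ does not increase the objective, so
\begin{equation}\label{eq:Y}
\Tr Y\le1,\qquad Y\preceq\frac{M_S}{\alpha m},\qquad h([d])\ge\alpha,\qquad u_i^\top Yu_i\ge\frac\alpha k\quad(i\in S).
\end{equation}
With Lemma~\ref{lem:basic}(c), every explicit $T$ satisfies
\begin{equation}\label{eq:h}
\alpha|S\cap T|/k\le h(T)\le2\lceil|T|/k\rceil .
\end{equation}
Taking $T=[d]$ gives $k\le4d/\alpha=4\alpha^3/\gamma^2$. Also $\alpha m\le\Tr M_S\le2k$.

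\begin{lemma}\label{lem:count}
Every explicit $T$ satisfies
\begin{equation}\label{eq:count}
\alpha^2m\,h(T)\le4k\,h(T)+8km+2\Tr(M_SM_T).
\end{equation}
Moreover, $m\le\alpha$, $m^2\le2k$ and $km\le d$.
\end{lemma}

\begin{proof}
By \eqref{eq:Y}, $\alpha m\,h(T)\le\sum_{i\in S}\sum_{j\in S\cap T}\langle u_i,u_j\rangle^2$. For each $j$, the terms above $4m/k$ sum to at most $4$, by Lemma~\ref{lem:basic}(d). Together they contribute at most $4|S\cap T|\le4k\,h(T)/\alpha$.

For the other terms fix $i$, and decompose $(\langle u_i,u_j\rangle^21_{j\in T})_j$ with threshold $4m/k$ and block size $k$. By \eqref{eq:h}, each block contains at most $2k/\alpha$ points of $S$. By \eqref{eq:block}, these terms contribute at most $(2/\alpha)(4m+u_i^\top M_Tu_i)$. Summing over $i\in S$ proves \eqref{eq:count}.

For $T=[d]$ we have $\alpha\le h(T)\le4d/k$ and $\Tr(M_SM_T)\le8d$. Hence $\alpha^3m\le32d+8km$. Since $8k\le\alpha^3/2$, we get $m\le64d/\alpha^3=64\alpha/\gamma^2$. The three bounds follow from this, $\alpha m\le2k$ and $k\le4d/\alpha$.
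\end{proof}

The rest of the proof works inside one explicit set $T$. Let $\ell_0$ be a program length sufficient, when $T=[d]$, for the eigenvectors of all matrices $\sigma$ to which the later subsections apply \eqref{eq:tau}. The number of steps in those constructions is bounded independently of the data, so $\ell_0$ depends only on $\varepsilon$.

\begin{lemma}[Working set]\label{lem:set}
There are an explicit set $T$ and $q\in\{1,m\}$ such that, with $\rho=d/(kq)$ and $\tau=8\sqrt{mq}$,
\[
|T|\le2\rho k,\qquad\rho\ge m,\qquad\alpha/\sqrt q\le h(T)\le6\rho,\qquad\Phi(T)\le6m\rho,
\]
and every explicit $\sigma\succeq0$ used below satisfies
\begin{equation}\label{eq:tau}
\Tr(\sigma M_S)\le\tau\Tr\sigma .
\end{equation}
\end{lemma}

\begin{proof}
The upper bounds on $h(T)$ and $\Phi(T)$ follow from \eqref{eq:h} and Lemma~\ref{lem:basic}(c) whenever $|T|\le2\rho k$ and $\rho\ge1$. For each unit vector $x$ output by a program of length $\ell_0$, decompose $(\langle x,u_i\rangle^2)_i$ with threshold $2m/k$ and block size $\lceil d/m\rceil$.

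\emph{Case 1: every such block contains at most $k/\sqrt m$ points of $S$.} Take $T=[d]$ and $q=1$. Then $\rho\ge m$ by Lemma~\ref{lem:count}, and $h(T)\ge\alpha$. By Lemma~\ref{lem:basic}(d), \eqref{eq:spec} and \eqref{eq:block},
\[
x^\top M_Sx\le2+\frac k{\sqrt m}\Big(\frac{2m}k+\frac{4m}k\Big)\le8\sqrt m .
\]
Applying this to the eigenvectors of $\sigma$ gives \eqref{eq:tau}.

\emph{Case 2: some block $T$ contains more.} Take this $T$ and $q=m$. Now \eqref{eq:tau} follows from Lemma~\ref{lem:basic}(a). We have $|T|\le2d/m=2\rho k$, $\rho\ge1$, and $h(T)\ge\alpha/\sqrt m$. It remains to show $\rho\ge m$. Lemma~\ref{lem:basic}(b) and $m^2\le2k$ give
\[
\Tr(M_SM_T)\le4|T|+m\Phi(T)\lesssim\rho k .
\]
If $\rho<m$, then \eqref{eq:count} yields $\alpha^2h(T)\lesssim k$. Multiplying by $h(T)\le6\rho$ gives $\alpha^4/m\lesssim k\rho=d/m$. This is false, since $\alpha^4=\gamma^2d$.
\end{proof}

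Fix this $T$ and define
\[
\beta=\sqrt{\rho/k}=\frac{\sqrt d}{k\sqrt q},\qquad\omega=\frac4\alpha\sqrt{\tau/m},\qquad\text{so that}\quad\omega^2=\frac{128}{\alpha^2}\sqrt{q/m}.
\]
In both cases,
\begin{equation}\label{eq:par}
\frac{\alpha^2}{k\sqrt q}=\gamma\beta,\qquad\omega^2\rho\sqrt m=\frac{128\beta}\gamma,\qquad m\omega^2\le\frac{128}\alpha\le1,\qquad\omega\le\beta .
\end{equation}
The first two relations are identities, and the third uses $q\le m\le\alpha$. For the last, $\rho\ge\alpha/(6\sqrt q)$ gives $\beta^2=\rho^2q/d\ge\gamma^2/(36\alpha^2)\ge\omega^2$.

\subsection{Removing the Hidden Matrix}

\begin{lemma}\label{lem:remove}
Let $\Psi$ be explicit and let $\eta$ be any tensor with $\langle\Psi,Y\otimes\eta\rangle\ne0$. There is an explicit $\Psi'\ne0$ with
\[
\frac{|\langle\Psi,Y\otimes\eta\rangle|}{\|\Psi\|}\le\omega\,\frac{|\langle\Psi',\eta\rangle|}{\|\Psi'\|}.
\]
\end{lemma}

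\begin{proof}
Normalize $\|\Psi\|=1$. It suffices to write $\Pi=\sum_lc_la_lb_l^\top$ with explicit vectors $a_l,b_l$ and $\sum_l|c_l|\,\|\Psi(a_l,b_l)\|\le m\omega$. Then one of the tensors $\Psi(a_l,b_l)$ serves as $\Psi'$.

For $j\in S$ put $z_j=\Pi M_S^\dagger u_j$. Then $\sum_jz_ju_j^\top=\Pi$ and $\sum_jz_jz_j^\top\preceq\Pi/\alpha$. Let $f_1,\dots,f_m$ be the leading eigenvectors of $\sigma_\Psi$, and let $P$ project onto their span. Using $\Pi=(I-P)\Pi^\top\Pi+P\Pi$, we obtain
\[
\Pi=\sum_{i,j\in S}\langle z_i,z_j\rangle\,(I-P)u_iu_j^\top+\sum_{a\le m}\sum_{j\in S}\langle f_a,z_j\rangle\,f_au_j^\top .
\]
In the first sum the squared coefficients total at most $m/\alpha^2$. The matrix $(I-P)\sigma_\Psi$ has trace at most $1$ and operator norm at most $1/m$. So \eqref{eq:tau} and Lemma~\ref{lem:basic}(b) give
\[
\sum_{i,j\in S}\|\Psi((I-P)u_i,u_j)\|^2\le\tau\sum_{i\in S}\|\Psi((I-P)u_i)\|^2\le3\tau .
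\]
In the second sum the squared coefficients total at most $\Tr(P\Pi)/\alpha\le\Tr(PM_S)/\alpha^2\le3m/\alpha^2$, while $\sum_{a,j}\|\Psi(f_a,u_j)\|^2\le\tau$ by \eqref{eq:tau}. By Cauchy--Schwarz, each sum contributes at most $\sqrt{3m\tau}/\alpha\le m\omega/2$.
\end{proof}

\subsection{A Centered Fourth-Moment Tensor}

Let $Q_1$ be the leading rank-$m$ projector of $M_T$. Put $v_i=(I-Q_1)u_i$ for $i\in T$ and $v_i=0$ otherwise. Since $\Phi(T)\le6m\rho$,
\begin{equation}\label{eq:v}
\sum_iv_iv_i^\top\preceq6\rho I .
\end{equation}
Let $\Omega_{ij}=\langle v_i,v_j\rangle^2$, the Gram matrix of the tensors $v_i\otimes v_i$. Let $E$ project onto its eigenvectors with eigenvalue above $8$, and put
\[
L=\sum_{i,j}E_{ij}\,v_i\otimes v_i\otimes v_j\otimes v_j .
\]
Then $\|L\|^2$ is the sum of the squares of those eigenvalues.

Write $\Omega=\Omega'+\Omega''$, where $\Omega'$ keeps the entries above $4m/k$. For $i\in T$ we have $\langle v_i,v_j\rangle=\langle u_i,v_j\rangle$. So by Lemma~\ref{lem:basic}(d), the symmetric nonnegative matrix $\Omega'$ has column sums at most $4$, and $\|\Omega'\|_\op\le4$. By \eqref{eq:v},
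\[
\|\Omega''\|^2\le\frac{4m}k\sum_{i,j}\Omega_{ij}\le\frac{4m}k\cdot6\rho\cdot2|T|\lesssim m\rho^2 .
\]
Weyl's inequality gives $\lambda_j(\Omega)\le2\lambda_j(\Omega'')$ whenever $\lambda_j(\Omega)>8$. Hence $\|L\|\lesssim\rho\sqrt m$, and by \eqref{eq:par}
\begin{equation}\label{eq:L}
\omega^2\|L\|\lesssim\beta/\gamma .
\end{equation}

Let $Q_0$ project onto the eigenvectors of $\sigma_L$ with eigenvalue above $\beta^2/\omega^2$. Then
\[
\rank Q_0\le\omega^2\|L\|^2/\beta^2\lesssim1/(\gamma\omega)^2 .
\]
The range of $Q_0$ lies in the span of the $v_i$, so $Q=Q_0+Q_1$ is a projector. Put $v_i'=(I-Q_0)v_i$, which equals $(I-Q)u_i$ for $i\in T$. Define the explicit tensor
\begin{equation}\label{eq:X}
X=\sum_{i,j}(I-E)_{ij}\,v_i'\otimes v_i\otimes v_j'\otimes v_j=\sum_iv_i'\otimes v_i\otimes v_i'\otimes v_i-L',
\end{equation}
where $L'$ is $L$ with $I-Q_0$ applied to its first and third indices. By construction $\|L'\|\le\|L\|$, and $\|L'(a)\|\le(\beta/\omega)\|a\|$ for all vectors $a$.

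\begin{lemma}\label{lem:eig}
The symmetric matrix $H_{ac}=\sum_{b,e}X_{abce}Y_{be}$ has a unit eigenvector $y$ with eigenvalue $\theta\ge\gamma\beta/10$.
\end{lemma}

\begin{proof}
Symmetry follows from $X_{abce}=X_{ceab}$. Since $Y\succeq0$ and $\Tr Y\le1$, it suffices to show $\Tr(HY)\ge\gamma\beta/10$. Applying Lemma~\ref{lem:remove} twice to $L'$, with its indices permuted, gives
\[
\Tr(HY)\ge\sum_i(v_i'^\top Yv_i')(v_i^\top Yv_i)-\omega^2\|L\| .
\]
Let $P\in\{Q_1,Q\}$, and discard the $k$ indices with the largest $\|Pu_i\|$. By Lemma~\ref{lem:basic}(b), the others satisfy $\|Pu_i\|^2\le(2\rank P+m)/k$. For them, \eqref{eq:Y} and \eqref{eq:tau} give
\[
(Pu_i)^\top Y(Pu_i)\le\frac\tau{\alpha m}\|Pu_i\|^2=\frac{\alpha\omega^2}{16}\|Pu_i\|^2\lesssim\frac\alpha k\big(m\omega^2+\gamma^{-2}\big)=o(\alpha/k).
\]
Apply the triangle inequality for the seminorm defined by $Y$. For every remaining $i\in S\cap T$, both $v_i^\top Yv_i$ and $v_i'^\top Yv_i'$ are at least $\frac12u_i^\top Yu_i\ge\alpha/(2k)$. By \eqref{eq:h}, the two discarded sets account for at most $4$ of $h(T)$, and $h(T)\ge\alpha/\sqrt q\ge\sqrt\alpha\ge8$. So the sum is at least
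\[
\frac\alpha{4k}\big(h(T)-4\big)\ge\frac{\alpha^2}{8k\sqrt q}=\frac{\gamma\beta}8 .
\]
Now use \eqref{eq:L}.
\end{proof}

\subsection{One Step of the Power Method}

For a tensor $\psi$, let $X[\psi]$ be the contraction of the first index of $X$ with the first index of $\psi$. We call the other three indices of $X$ the \emph{left} index, the \emph{leg} and the \emph{right} index, in this order. The symbol $\top$ exchanges left and right. By \eqref{eq:X},
\[
X[\psi]=\sum_iv_i\otimes R_i\otimes\psi(v_i'),\qquad R_i=\sum_j(I-E)_{ij}\,v_j'\otimes v_j .
\]
The Gram matrix of the $R_i$ is dominated by $(I-E)\Omega(I-E)\preceq8I$. So all vectors $\xi_i$ of a common dimension satisfy
\begin{equation}\label{eq:bessel}
\Big\|\sum_iR_i\otimes\xi_i\Big\|^2\le8\sum_i\|\xi_i\|^2 .
\end{equation}
Let $b$ be the power of two in $[32\beta^2,64\beta^2)$. Put $N_\psi=\sum_i\|\psi(v_i')\|^2v_iv_i^\top$, let $P_\psi$ project onto the positive eigenspace of $N_\psi-b\|\psi\|^2I$, and define
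\[
F[\psi]=\sum_i(I-P_\psi)v_i\otimes R_i\otimes\psi(v_i').
\]
By rule 5 of Definition~\ref{def:prog}, a program can apply $F$ to all slices of an explicit tensor in a bounded number of steps.

\begin{lemma}\label{lem:step}
There is an absolute constant $C$ such that every explicit $\psi$ satisfies the following.
\begin{enumerate}
\item[(a)] Both $X[\psi]-F[\psi]$ and $F[\psi]^\top-F[\psi]$ have norm at most $(C\beta/\omega)\|\psi\|$.
\item[(b)] Let $K_i$ be the linear map $x\mapsto\langle(I-P_\psi)v_i,x\rangle R_i$. If $Z_i$ are matrices of a common size with $\|Z_i\|_\op\le\|\psi(v_i')\|$, then $\|\sum_iK_i\otimes Z_i\|_\op\le C\beta\|\psi\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\|\psi\|=1$, and write $w_i=\|\psi(v_i')\|^2$, $N=N_\psi$ and $P=P_\psi$.

(a) For $i\in T$ we have $w_i=u_i^\top(I-Q)\sigma_\psi(I-Q)u_i$, and $w_i=0$ otherwise. By Lemma~\ref{lem:basic}(d), the weights above $2m/k$ contribute to $N$ a matrix of trace at most $4$. Decompose the other weights into blocks of size $k$. By \eqref{eq:v}, $\sum_iw_i\le6\rho$. Since $m\le\rho$, \eqref{eq:block} gives $\sum_la_l\le8\beta^2$. By Lemma~\ref{lem:basic}(c), applied to each block, the $m$ leading eigenvalues of this part of $N$ sum to at most $16m\beta^2$. Its other eigenvalues are therefore at most $16\beta^2$. Thus
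\[
N\preceq16\beta^2I+N',\qquad N'\succeq0,\qquad\Tr N'\le4+16m\beta^2 .
\]
The eigenvalues of $N$ on the range of $P$ exceed $32\beta^2$, so $\Tr(PN)\le\frac12\Tr(PN)+\Tr N'$. By \eqref{eq:bessel} and \eqref{eq:par},
\[
\|X[\psi]-F[\psi]\|^2\le8\Tr(PN)\lesssim1+m\beta^2\le2\beta^2/\omega^2 .
\]
The tensor $X+L'$ is symmetric in its left and right indices by \eqref{eq:X}, so $\|X[\psi]^\top-X[\psi]\|\le2\beta/\omega$. The triangle inequality gives the second bound.

(b) By \eqref{eq:bessel}, every vector $\xi$ satisfies
\[
\Big\|\sum_i(K_i\otimes Z_i)\xi\Big\|^2\le8\sum_iw_i\big\|\big(v_i^\top(I-P)\otimes I\big)\xi\big\|^2\le8\|(I-P)N(I-P)\|_\op\|\xi\|^2\le8b\|\xi\|^2 .\qedhere
\]
\end{proof}

\subsection{Amplification}

For a nonzero tensor $\psi$ of order $t\ge1$, define its overlap with the vector $y$ of Lemma~\ref{lem:eig} by
\[
\ov(\psi)=\big(|\langle\psi,y^{\otimes t}\rangle|/\|\psi\|\big)^{1/t}\le1 .
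\]

\begin{lemma}\label{lem:amp}
If $\psi$ is explicit and $\ov(\psi)>0$, then some explicit $\psi'$ has $\ov(\psi')\ge d^\varepsilon\ov(\psi)$.
\end{lemma}

This lemma completes the proof of Theorem~\ref{thm:cert}. Some coordinate vector has overlap at least $d^{-1/2}$, and $\lceil1/\varepsilon\rceil$ applications produce an overlap above $1$, which is impossible.

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
We build a network of copies of $\psi$, treating one index of $\psi$ in each of $t$ stages.

\paragraph{Gates and networks.}
A \emph{gate} is a tensor presented as $\sum_xK_x\otimes\psi_x$, where $x$ is a tuple of indices and the arrays $(K_x)_x$ and $(\psi_x)_x$ are explicit. The indices of $\psi_x$ are \emph{pending}. Each index of $K_x$ is an \emph{input}, an \emph{output} or a \emph{leg}, and we view $K_x$ as a linear map from its inputs to its other indices. The gate carries a \emph{cost} $c$, a positive number such that
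\begin{equation}\label{eq:cost}
\Big\|\sum_xK_x\otimes Z_x\Big\|_\op\le c\quad\text{for all matrices $Z_x$ of a common size with }\|Z_x\|_\op\le\|\psi_x\| .
\end{equation}
A \emph{network} is a set of gates in which every input is joined by a \emph{wire} to an output of another gate, distinct inputs to distinct outputs. The wires form no directed cycle on the gates, and the unused outputs are grouped into \emph{pairs}. The \emph{value} of the network is obtained by contracting along the wires, contracting each pair with $Y$, and contracting each leg and pending index with $y$. If there are $n$ gates with costs $c_1,\dots,c_n$ and $s$ pairs, its \emph{rate} is
\[
\Big(\frac{|\text{value}|}{\omega^s\,c_1\cdots c_n}\Big)^{1/n}.
\]
We start from the single gate $1\otimes\psi$ with cost $\|\psi\|$. Its rate is $\ov(\psi)^t$.

\paragraph{Substitutions.}
We may replace all the $\psi_x$ of a gate, in one of three ways. Each turns one pending index into a left index, a leg and a right index.
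\begin{itemize}
\item \emph{Type $F$:} substitute $F[\psi_x]$. The left index is an input and the right index is an output.
\item \emph{Type $F^\top$:} substitute $F[\psi_x]^\top$. The right index is an input and the left index is an output.
\item \emph{Type $D$:} substitute $X[\psi_x]-F[\psi_x]$ for all $x$, or $F[\psi_x]^\top-F[\psi_x]$ for all $x$. Both indices are outputs.
\end{itemize}
For the first two types, the new presentation is indexed by $(x,i)$ and has pending tensors $\psi_x(v_i')$. In \eqref{eq:cost}, sum over $i$ first. By Lemma~\ref{lem:step}(b), the result is a matrix of norm at most $C\beta\|\psi_x\|$ for each $x$. So the new gate admits the cost $C\beta c$.

For type $D$, expand the three new indices in the standard basis and take the corresponding slices as pending tensors. A column of blocks $Z_j$ has squared operator norm at most $\sum_j\|Z_j\|_\op^2$. So by Lemma~\ref{lem:step}(a), the new gate admits the cost $(C\beta/\omega)c$.

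\paragraph{One stage.}
Suppose every gate of a network has a pending index. We construct a network with one fewer pending index per gate, one more leg per gate, and at least $d^\varepsilon$ times the rate. During the construction we follow the quantity $V=|\text{value}|^{1/n}$, where $n$ is the current number of gates.

A \emph{chain} is a sequence of gates substituted in this stage, in which the new right index of each gate is contracted with the new left index of the next. The two extreme indices are contracted with $Y$. We describe a chain by its word of types. It is \emph{active} if the word is $F^p$, and \emph{finished} if the word is $(F^\top)^iDF^j$ with $i,j\ge0$. In both cases each internal contraction joins an output to an input. In a finished chain both extreme indices are outputs.

First substitute $X[\psi_x]$ for $\psi_x$ in every gate, and contract the new left and right indices of each gate with $Y$. Since $Hy=\theta y$, this multiplies the value by $\theta^n$. Expand $X=F+(X-F)$ in every gate and keep the term of largest absolute value among the $2^n$ terms. Thus $V$ is multiplied by at least $\theta/2$, and every gate is an active or finished chain of length one.

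Next we double. Suppose there are $r$ active chains, all of length $p$, so that $r\le n/p$. Leave their extreme indices open and perform all other contractions. This gives a matrix $B$, with rows indexed by the left ends and columns by the right ends. The value is $\Tr(Y^{\otimes r}B)$. Since $Y\succeq0$ and $\Tr Y\le1$, Cauchy--Schwarz gives
\[
\Tr(Y^{\otimes r}B)^2\le\Tr(Y^{\otimes r}B^\top B).
\]
The right side is the value of two copies of the whole structure, in which each active chain is joined to its own copy at their left ends. Reading the first copy backwards, the merged chain has the word $(F^\top)^pF^p$. The value is linear in each gate, so we may use the telescoping identity
\[
(F^\top)^pF^p=F^{2p}+\sum_{i=0}^{p-1}(F^\top)^i\,(F^\top-F)\,F^{2p-1-i},
\]
in which each position refers to the same gate in every term. Each term on the right is a finished chain or an active chain of length $2p$. Expand all $r$ merged chains and keep the term of largest absolute value among the $(p+1)^r$ terms. The number of gates has doubled, and $V$ is multiplied by at least $(p+1)^{-1/(2p)}$.

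Double $J=\lceil\log_2(1/\varepsilon)\rceil$ times, with $p=1,2,4,\dots$. The series $\sum_j2^{-j}\log(2^j+1)$ converges, so the whole stage multiplies $V$ by $\gtrsim\theta$. Finally, declare the leftmost input of each remaining active chain to be an output. This turns a row of $d$ blocks into a column of the same blocks, and so multiplies the cost of that gate by at most $\sqrt d$. The two ends of every chain now form a pair.

\paragraph{The result is a network of larger rate.}
Map each gate to the gate at the start of the stage of which it is a copy. Copies of old wires map to old wires, with the same direction. The new wires lie inside chains, and all gates of a chain have the same image. The old network is acyclic, so a directed cycle could use only new wires. But the chains are disjoint simple paths, so there is no such cycle.

Every old gate and every old pair has exactly $2^J$ copies, and each copy of a gate carries exactly one new substitution. A finished chain contains exactly one gate of type $D$. Its extra factor $1/\omega$ cancels the factor $\omega$ of the new pair. An active chain contributes an extra factor $\omega\sqrt d\le\sqrt d$, and it contains $2^J$ gates. Hence the stage multiplies the rate by
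\[
\gtrsim\frac\theta\beta\,d^{-1/2^{J+1}}\gtrsim d^{2\varepsilon-\varepsilon/2},
\]
which is at least $d^\varepsilon$ for large $d$.

\paragraph{The new tensor.}
After $t$ stages we have a network of rate at least $(d^\varepsilon\ov(\psi))^t$. It has $n=2^{Jt}$ gates, each with $t$ legs and no pending index. The $\psi_x$ are now scalars. Taking $Z_x=\psi_x$ in \eqref{eq:cost} shows that the operator norm of each gate is at most its cost.

Contract all wires to obtain a tensor $\Psi$ on the $s$ pairs and $tn$ legs. The network is acyclic and has no free inputs. So $\Psi$ arises from the scalar $1$ by applying the gates in topological order, each tensored with an identity. Therefore $\|\Psi\|\le c_1\cdots c_n$. The numbers of gates and indices are bounded in terms of $t$ and $\varepsilon$, so $\Psi$ is explicit. Applying Lemma~\ref{lem:remove} to each of the $s$ pairs gives an explicit $\psi'$ of order $tn$ with
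\[
\frac{|\langle\psi',y^{\otimes tn}\rangle|}{\|\psi'\|}\ge\frac{|\text{value}|}{\omega^s\,c_1\cdots c_n}\ge\big(d^\varepsilon\ov(\psi)\big)^{tn}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

Let $k=\lfloor\sqrt d/\log d\rfloor$ and $s=\lfloor\sqrt k/\log d\rfloor$. Let $B\in\{\pm1\}^{d\times k}$ be the signed adjacency matrix of the bipartite graph, and put $A=BB^\top/k$. If a $k\times s$ biclique is planted, its rows form a submatrix of operator norm at least $\sqrt{ks}$. Hence $\OPT\ge s$.

Without planting, fix a set $S$ of $k$ rows and unit vectors $x,z$. Hoeffding's inequality gives $\Pr[x^\top B_Sz>r]\le e^{-r^2/2}$. Take a union bound over at most $d^k$ sets $S$ and over two $\frac14$-nets of size at most $9^k$. With high probability $\|B_S\|_\op^2\lesssim k\log d$ for all $S$, so $\OPT\lesssim m\log d\le d^{\varepsilon/2}\log d$.

In the planted case, an algorithm with ratio $d^{-1/4+\varepsilon}$ returns a value of at least $sd^{-1/4+\varepsilon}=d^{\varepsilon-o(1)}$. It therefore distinguishes the two cases, although $k=o(\sqrt d)$ and $s=o(\sqrt k)$. \qed

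\end{document}
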